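# Sample versus Population Principal Components: A Sharp Comparison for Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component regression (PCR) selects $k$ features from the same $n$ observations on which it fits them. Experiments have suggested that this can outperform an oracle that knows the population components, but finite-sample theory has compared the two only up to constants or under conditions on the spectrum. We give a sharp comparison for Gaussian covariates with any covariance matrix in any dimension. The linear map from label noise to prediction error is smaller in expectation for PCR than for the oracle, under every convex and orthogonally invariant criterion. In particular, the sample principal subspace satisfies, to first order, the same lower isometry bound as a subspace fixed in advance. Combining this comparison with an exact formula for the bias, we prove an oracle inequality whose leading constant is $1+o(1)$ whenever $n-k\gg\sqrt n\log^2 n$. In this range, the worst-case prediction error of PCR is $(1+o(1))\,n/(n-k)$ times the variance of the response.

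## 1 Introduction

A common way to fit a linear model with many correlated covariates is to keep the leading $k$ principal components of the sample and run least squares on them. This method, principal component regression (PCR), is a simple instance of a pipeline found throughout machine learning. Features are learned without labels, and a linear predictor is then trained on the same inputs. We ask what this double use of the data costs.

Let $X\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,\Sigma)$ rows, and let $Y=X\beta+\varepsilon$. The noise $\varepsilon$ is independent of $X$, with mean zero and covariance $\sigma^2I$. After a rotation, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. The excess risk of an estimator $\hat\beta$ is $\mathbb E\|\Sigma^{1/2}(\hat\beta-\beta)\|^2$. Throughout,
$$1\le k\le d,\qquad m=n-k\ge2,\qquad v=\frac{k}{m-1}.$$

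**Regression on Population Components**: The usual benchmark for PCR is the *oracle*, which regresses on the $k$ leading population components. Its features are fixed, so whitening and the inverse Wishart mean give its excess risk exactly (Breiman and Freedman, 1983):
$$\mathcal E^\circ=\sigma^2v+(1+v)\sum_{j>k}\lambda_j\beta_j^2. \tag{1}$$
Xu and Hsu (2019) study the dependence of this oracle on $k$ in high dimensions.

**Regression on Sample Components**: Huang, Hogg and Villar (2022) point out that the whitening argument breaks down when the components are estimated. In their experiments, PCR was nevertheless more stable than the oracle and often had smaller risk. They describe this as seemingly paradoxical. Their risk bounds require a small effective rank or eigengaps, and leave open how PCR compares with (1) for a general covariance.

Wahl (2018) and Hucker and Wahl (2022) approach the comparison through perturbation theory. For sub-Gaussian designs, the latter bound the risk with high probability by a constant multiple of $\lambda_{k+1}\|\beta\|^2+\sigma^2k/n$, provided that $k$ and $\sum_{j>k}\lambda_j/\lambda_{k+1}$ are at most a small multiple of $n$. They also describe a self-induced regularization when the second condition fails. Gedon, Ribeiro and Schön (2024) and Green and Romanov (2025) compute limiting risks when $d/n$ and the spectrum of $\Sigma$ converge. Kim et al. (2026) show that suitably tuned PCR dominates monotone spectral filters in rate. To our knowledge, no comparison with (1) has been proved that has the correct constant and is uniform in $d$ and $\Sigma$.

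**Contributions**: We prove such a comparison.

- We show that every convex symmetric function of the singular values of the noise map has no larger expectation for PCR than for the oracle. The statement is exact in finite samples and needs no condition on $\Sigma$. It controls the operator norm and upper tails as well as the average variance.
- We derive an exact formula for the bias of PCR along each population component. It shows that, to first order, no component costs PCR more than a discarded component costs the oracle.
- We deduce an oracle inequality with leading constant $1+o(1)$, and determine the worst-case risk of PCR to first order. Both conclusions hold for $n-k\gg\sqrt n\log^2n$, which includes all limits $k/n\to\gamma<1$.

Section 2 treats the noise and Section 3 the full risk. Section 4 gives examples, and Section 5 concludes. Appendix A extends the first result to other selection rules. The longer proofs are in Appendices B and C.

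## 2 A Convex-Order Comparison of Sample and Population Components

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The pseudoinverse of $A$ is $A^+$, and $s(A)\in\mathbb R^k$ lists its $k$ largest singular values. The letter $c$ denotes an absolute constant that may change between occurrences.

Write $X=Z\Sigma^{1/2}$, where $Z$ has independent standard normal entries and columns $z_1,\dots,z_d$. Let $S=X^\top X=\sum_{r=1}^d\ell_rh_rh_r^\top$ be a spectral decomposition with $\ell_1\ge\dots\ge\ell_d$, and let $h_{rj}$ be the $j$th entry of $h_r$. Set
$$P=\sum_{i\le k}h_ih_i^\top,\qquad M=\sum_{i\le k}\frac{h_ih_i^\top}{\ell_i},\qquad B=\Sigma^{1/2}MX^\top.$$
The PCR estimator is $\hat\beta=MX^\top Y$, and
$$\Sigma^{1/2}(\hat\beta-\beta)=B\varepsilon-(I-BZ)\Sigma^{1/2}\beta. \tag{2}$$
We call $B$ the *noise map*. Note that $BZ=\Sigma^{1/2}P\Sigma^{-1/2}$, and that $ZB$ is the orthogonal projector onto the row space of $B$.

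Let $G=(z_1,\dots,z_k)$. The noise map of the oracle is $G^+$, padded with zero rows. It satisfies $\mathbb E\|G^+\|_F^2=v$ and, for $t>0$,
$$\mathbb P\Big(\|G^+\|\ge\frac{te\sqrt n}{m+1}\Big)\le t^{-(m+1)},\qquad \mathbb P\Big(\|G^+\|^{-1}\le\sqrt n-\sqrt k-t\Big)\le e^{-t^2/2}. \tag{3}$$
The first bound is from Chen and Dongarra (2005); see Halko, Martinsson and Tropp (2011, Proposition A.3). For $k=1$ it follows from the chi-squared Chernoff bound. The second is from Davidson and Szarek (2001, Theorem II.13).

Call $f:\mathbb R^k\to\mathbb R$ *symmetric* if it is invariant under permutations and sign changes of its arguments.

**Theorem 2.1** (Comparison of noise maps). *For every $d$, every $\Sigma$ and every convex symmetric $f$,*
$$\mathbb Ef(s(B))\le\mathbb Ef(s(G^+)). \tag{4}$$
*The supremum of the left-hand side over $\Sigma$ equals the right-hand side.*

The theorem does not require the sample subspace to be close to the population subspace. It holds even when the two are nearly orthogonal. Applied to the largest singular value, it has the following consequence.

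**Corollary 2.2** (Lower isometry on the sample subspace). *Let $0<t<\sqrt n-\sqrt k$ and $0<\eta<1$. With probability at least $1-\eta^{-1}\sqrt k\,e^{-t^2/4}$,*
$$\|Xw\|\ge(1-\eta)(\sqrt n-\sqrt k-t)\,\|\Sigma^{1/2}w\|\quad\text{for all }w\in\operatorname{range}(P).$$
*Moreover, if $m\ge4$, then $(\mathbb E\|B\|^4)^{1/4}\le c\sqrt n/m$.*

*Proof.* Put $a=\sqrt n-\sqrt k-t$. Since $n\ge k+2$, we have $a^2\le m-1$. By (4), Cauchy–Schwarz and (3),
$$\mathbb E(a\|B\|-1)_+\le\mathbb E(a\|G^+\|-1)_+\le a\sqrt v\,e^{-t^2/4}\le\sqrt k\,e^{-t^2/4}.$$
Markov's inequality gives $a\|B\|\le1+\eta$ with the stated probability. The first claim follows because $\Sigma^{1/2}w=BXw$ on the range of $P$. For the second, take $f(s)=\|s\|_\infty^4$ in (4) and integrate the first bound in (3). ∎

**Remark 2.3.** When $d\ge n+k$, an arbitrary data-dependent subspace may lie in the kernel of $X$. Corollary 2.2 therefore cannot come from a bound that is uniform over subspaces. The proof uses the fact that the principal subspace maximizes a Gram determinant.

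**Remark 2.4.** The choice $f(s)=\|s\|^2$ bounds the mean variance of PCR by $\sigma^2v$. This case also follows from an identity of Stein–Haff type (Haff, 1979), which we use in Appendix B.3. Related means appear in the work of Perron (1997) and Sheena (2003) on precision estimators in dimensions two and three. Our analysis of the bias needs the operator norm, for which the mean bound is not enough.

## 3 Prediction risk of principal component regression

In this section, $k<d$ and $m\ge4$. Let $\mathcal E$ be the excess risk of PCR and let $V=\|B\|_F^2$.

Changing the sign of a column of $Z$ preserves its law and conjugates $BZ$ by the corresponding sign matrix. Hence $\mathbb E(I-BZ)^\top(I-BZ)$ is diagonal. Zou et al. (2021) use the same symmetry for ridge regression. By (2),
$$\mathcal E=\sigma^2\,\mathbb EV+\sum_{j=1}^d\lambda_j\beta_j^2R_j,\qquad R_j=\mathbb E\|(I-BZ)e_j\|^2. \tag{5}$$

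For the oracle, the factor corresponding to $R_j$ is $0$ when $j\le k$ and $1+v$ when $j>k$. Corollary 2.2 alone gives only $R_j\le c\,n^2/m^2$. The difficulty is that $z_j$ is part of the signal and also influences which subspace is selected. The next lemma measures that influence. Let $b_j\in\mathbb R^n$ be the $j$th row of $B$, and put $V_a=V-\|b_a\|^2$.

**Lemma 3.1** (Exact bias formula). *For every $a\in\{1,\dots,d\}$,*
$$R_a=1+\mathbb EV_a-\tfrac12\operatorname{Cov}(\|z_a\|^2,V_a)-\mathbb E\big[\|z_a\|^2\|b_a\|^2\big]-2\,\mathbb E\sum_{j\ne a}\lambda_j\sum_{i\le k<r}\frac{h_{ia}^2h_{rj}^2}{\ell_i-\ell_r}.$$

The last two terms can only reduce $R_a$. The covariance term is small because one column has little effect on $V_a$, even without an eigengap.

**Lemma 3.2** (Influence of one column). *For every $a$,*
$$|\operatorname{Cov}(\|z_a\|^2,V_a)|\le c\,\frac{n^{3/2}\log^2n}{m^2}.$$

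Components well above the cutoff have a much smaller bias. This part follows from a standard perturbation argument, similar to that of Hucker and Wahl (2022). Put
$$\rho=\frac1n\Big(k+\sum_{j>k}\frac{\lambda_j}{\lambda_{k+1}}\Big).$$

**Lemma 3.3** (Components above the cutoff). *If $\lambda_a>\lambda_{k+1}$, then*
$$R_a\le c\Big(\frac nm\Big)^4(\rho+\rho^2)\frac{\lambda_{k+1}^2}{(\lambda_a-\lambda_{k+1})^2}.$$

**Theorem 3.4** (Sharp oracle inequality). *Let $\delta=c\sqrt n\log^2n/m$. For every $d$ and $\Sigma$,*
$$\max_jR_j\le1+\mathbb EV+\delta(1+v)\le(1+\delta)(1+v). \tag{6}$$
*Consequently, for every $\beta$ and $\sigma$,*
$$\mathcal E\le\sigma^2v+(1+\delta)(1+v)\Big(\sum_{j>k}\lambda_j\beta_j^2+\sum_{j\le k}w_j\lambda_j\beta_j^2\Big), \tag{7}$$
*where $w_j=1$ if $\lambda_j=\lambda_{k+1}$, and otherwise*
$$w_j=\min\Big\{1,\ c\Big(\frac nm\Big)^3(\rho+\rho^2)\frac{\lambda_{k+1}^2}{(\lambda_j-\lambda_{k+1})^2}\Big\}.$$

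*Proof.* Theorem 2.1 gives $\mathbb EV_a\le\mathbb EV\le v$. Since $n/m\le1+v$, Lemmas 3.1 and 3.2 give (6). Substitute (6) into (5), using Lemma 3.3 instead wherever it is stronger. ∎

Compared with (1), inequality (7) has the same noise term and, up to the factor $1+\delta$, the same approximation term. The additional sum accounts for leading components that the sample cannot separate from the discarded ones.

**Corollary 3.5** (Worst-case risk curve). *Fix $\tau,\sigma\ge0$, not both zero. With the supremum taken over all $d>k$, $\Sigma$ and $\beta$ such that $\beta^\top\Sigma\beta=\tau^2$,*
$$\frac{n-1}{n-k-1}\ \le\ \sup\frac{\sigma^2+\mathcal E}{\sigma^2+\tau^2}\ \le\ (1+\delta)\frac{n-1}{n-k-1}.$$

*Proof.* The upper bound follows from (5) and (6). For the lower bound, take $d=k+1$, $\Sigma=\operatorname{diag}(1,\dots,1,t)$ and $\beta=\tau t^{-1/2}e_{k+1}$. As $t\to0$, the matrix $B$ converges almost surely to the padded matrix $G^+$. Fatou's lemma and (1) give $\liminf\mathcal E\ge\sigma^2v+(1+v)\tau^2$. ∎

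**Remark 3.6.** If $k/n\to\gamma<1$, the worst-case ratio of prediction error to response variance tends to $1/(1-\gamma)$. This is the error of least squares on $k$ features that are independent of the response. No choice of dimension or spectrum, including $d\approx n$, produces a higher peak.

## 4 Examples and analysis

We illustrate (7) in three settings.

- *Signal below the cutoff.* If $\beta_j=0$ for $j\le k$, then $\mathcal E\le(1+\delta)\mathcal E^\circ$ for every spectrum.

- *Isotropic covariates.* Let $\Sigma=I$ and $d\ge n+2$. By rotational invariance, $R_j=1-k/d$ for every $j$. Also,
$$\mathbb EV\le\frac kn\,\mathbb E\operatorname{tr}(ZZ^\top)^{-1}=\frac{k}{d-n-1}.$$
Thus the variance can be far below that of the oracle. On the other hand, the oracle has zero risk for $\beta=e_1$ and $\sigma=0$, while PCR has risk $1-k/d$. The second sum in (7) therefore cannot be dropped.

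- *Polynomial decay.* Let $\lambda_j=j^{-\alpha}$ and $\lambda_j\beta_j^2=j^{-\theta}$, with $\alpha,\theta>1$ and $\sigma>0$ fixed. Suppose that $d\ge2k$, $k\to\infty$ and $k/n\to0$. Then $\rho\asymp k/n$ and $\mathcal E^\circ\asymp k/n+k^{1-\theta}$. For fixed $\eta\in(0,1/2)$, the indices $j\le(1-\eta)k$ have $w_j=O((k/n)(j/k)^{2\alpha})$ and contribute $o(k/n)$ to the second sum. The remaining indices contribute $O(\eta k^{1-\theta})$. Letting $\eta\to0$ gives $\limsup\mathcal E/\mathcal E^\circ\le1$.

## 5 Conclusion

For Gaussian covariates, estimating the principal components from the training inputs never increases noise amplification, in the sense of (4). To first order, it also leaves the worst-case prediction risk at that of a fixed subspace of the same dimension.

Two questions remain. We have not proved that $\delta$ can be removed from (6), and our bias bound is not known to be sharp when $n-k$ is of order $\sqrt n\log^2n$ or smaller. The proofs also rely on Gaussian integration by parts, so other designs would need a further argument.

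## References

Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probab. Theory Related Fields* 84.

Bernstein, D. S. and Van Loan, C. F. (2000). Rational matrix functions and rank-1 updates. *SIAM J. Matrix Anal. Appl.* 22.

Breiman, L. and Freedman, D. (1983). How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* 78.

Chen, Z. and Dongarra, J. (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* 27.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I.

Gedon, D., Ribeiro, A. H. and Schön, T. B. (2024). No double descent in principal component regression: A high-dimensional analysis. *ICML*.

Green, A. and Romanov, E. (2025). The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.

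Haff, L. R. (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.* 9.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53.

Huang, N., Hogg, D. W. and Villar, S. (2022). Dimensionality reduction, regularization, and generalization in overparameterized regressions. arXiv:2011.11477.

Hucker, L. and Wahl, M. (2022). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

Kim, J., Fu, H., Bartlett, P., Lee, J. D. and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.

Lewis, A. S. (1995). The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.* 2.

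Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11.

Perron, F. (1997). On a conjecture of Krishnamoorthy and Gupta. *J. Multivariate Anal.* 62.

Rider, B. and Valkó, B. (2016). Matrix Dufresne identities. *Int. Math. Res. Not.*

Sheena, Y. (2003). On minimaxity of the normal precision matrix estimator of Krishnamoorthy and Gupta. *Statistics* 37.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statist. Sinica* 25.

Wahl, M. (2018). A note on the prediction error of principal component regression. arXiv:1811.02998.

Xu, J. and Hsu, D. (2019). On the number of variables to use in principal component regression. *NeurIPS*.

Zou, D., Wu, J., Braverman, V., Gu, Q., Foster, D. P. and Kakade, S. M. (2021). The benefits of implicit regularization from SGD in least squares problems. *NeurIPS*.

## A Other rules for selecting the subspace

We prove Theorem 2.1 in a more general form.

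**Theorem A.1** (Selection by maximum determinant). *Let $\mathcal A$ be a nonempty compact set of $d\times k$ matrices of rank $k$. Suppose that, almost surely, all maximizers $\hat A$ of $\det(A^\top SA)$ over $\mathcal A$ have the same column space. Then (4) holds with $B=\Sigma^{1/2}\hat A(X\hat A)^+$.*

This $B$ is the noise map of least squares on the features $X\hat A$. It depends on $\hat A$ only through its column space. Taking all matrices with orthonormal columns gives PCR. Taking all coordinate selections gives regression on the $k$ covariates of largest sample volume. The size of $\mathcal A$ does not enter the bound.

## B Proofs of the main results

The Gaussian integrations by parts used below are justified in Appendix C.

### B.1 Proof of Theorems 2.1 and A.1

We use the generator form of Stein's method (Barbour, 1990), with a diffusion of the kind studied by Rider and Valkó (2016). Selection adds a term to the integration by parts formula, as it does for search degrees of freedom (Tibshirani, 2015). We show that this term is nonnegative for convex test functions, and that the diffusion preserves their convexity.

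*Step 1: Test functions.* Let $u$ be a function on positive semidefinite $k\times k$ matrices that is invariant under orthogonal conjugation. Call $u$ *regular of width $N$* if $U(b)=u(bb^\top)$ is convex and $C^2$ on $\mathbb R^{k\times N}$, with bounded first and second derivatives. In Steps 1–3 the width is $n$.

The function $u(C)=U([C^{1/2},0])$ is $C^2$ on positive definite matrices. By invariance, $\nabla u(C)$ commutes with $C$. With $E_{ij}=e_ie_j^\top$, define
$$D_{ij}u(C)=\frac{d}{dt}\,u\big(e^{tE_{ij}}Ce^{tE_{ji}}\big)\Big|_{t=0}=2(\nabla u(C)\,C)_{ij},$$
$$\mathcal Lu=\frac12\sum_{i,j}D_{ij}^2u-\frac n2\sum_iD_{ii}u+\operatorname{tr}\nabla u.$$
At $C=bb^\top$, the quantities $D_{ij}u$ and $D_{ij}^2u$ are the first two derivatives of $U(e^{tE_{ij}}b)$ at zero. Also, $2w^\top\nabla u(C)w$ is the second derivative of $U([C^{1/2},tw,0])$ at zero. Therefore, for a constant $c_u$ independent of $C$,
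$$|D_{ij}u(C)|^2+|\mathcal Lu(C)|\le c_u(1+\operatorname{tr}C). \tag{8}$$

*Step 2: A divergence formula.* For $G\in\mathbb R^{n\times k}$ of rank $k$, put $C=(G^\top G)^{-1}$ and
$$\xi(G)=GC\,\nabla u(C)=\tfrac12\nabla U(G^+)^\top.$$
Then $\xi_{\alpha j}=\frac12\sum_iG_{\alpha i}D_{ij}u$. The operator $\sum_\alpha G_{\alpha i}\,\partial/\partial G_{\alpha j}$ differentiates along $G\mapsto Ge^{tE_{ij}}$, so it acts on functions of $C$ as $-D_{ij}$. Thus
$$\operatorname{div}\xi=\frac n2\sum_iD_{ii}u-\frac12\sum_{i,j}D_{ij}^2u.$$
Since $\langle G,\xi\rangle=\operatorname{tr}\nabla u$, we obtain
$$\langle G,\xi\rangle-\operatorname{div}\xi=\mathcal Lu(C). \tag{9}$$

*Step 3: The effect of selection.* Consider finitely many matrices $A_l\in\mathcal A$. Let $\Phi_l\in\mathbb R^{d\times k}$ be an orthonormal basis of the column space of $\Sigma^{1/2}A_l$, and put
$$G_l=Z\Phi_l,\quad C_l=(G_l^\top G_l)^{-1},\quad B_l=\Phi_lG_l^+,\quad\xi_l=\xi(G_l)\Phi_l^\top.$$
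Then $B_l$ is the noise map of $A_l$, and $\det(A_l^\top SA_l)$ is a constant multiple of $\det(G_l^\top G_l)$.

For $\theta>0$, choose weights $\pi_l\propto\det(A_l^\top SA_l)^\theta$ that sum to one. Since $\nabla_Z\log\det(G_l^\top G_l)=2B_l^\top$,
$$\nabla_Z\pi_l=2\theta\sum_{l'}\pi_l\pi_{l'}(B_l-B_{l'})^\top.$$
Integrate by parts with the field $\sum_l\pi_l\xi_l$ and use (9):
$$\mathbb E\sum_l\pi_l\,\mathcal Lu(C_l)=\mathbb E\sum_l\langle\nabla_Z\pi_l,\xi_l\rangle=\theta\,\mathbb E\sum_{l,l'}\pi_l\pi_{l'}\langle\xi_l^\top-\xi_{l'}^\top,\,B_l-B_{l'}\rangle. \tag{10}$$

The matrix $\Phi_l^\top\Phi_{l'}$ is a contraction, hence a convex combination of orthogonal matrices. Invariance and convexity of $U$ give
$$u(C_{l'})=U(G_{l'}^+)\ge U(\Phi_l^\top B_{l'})\ge u(C_l)+2\langle\xi_l^\top,B_{l'}-B_l\rangle.$$
Adding the same inequality with $l$ and $l'$ exchanged shows that every summand on the right of (10) is nonnegative.

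Define the law $\mu$ by $\mu(g)=\mathbb E\sum_l\pi_lg(C_l)$, and let $\mu^\circ$ be the law of $(G^\top G)^{-1}$ for standard Gaussian $G$. Both have finite mean. For every $u$ regular of width $n$, we have shown that
$$\mu(\mathcal Lu)\ge0,\qquad\mu^\circ(\mathcal Lu)=0, \tag{11}$$
where the equality is the case of a single candidate.

*Step 4: The diffusion.* Let $W_t$ be a $k\times k$ matrix of independent Brownian motions. Let $\Gamma_t$ solve the Itô equation
$$d\Gamma_t=dW_t\,\Gamma_t-\tfrac{n-1}{2}\Gamma_t\,dt,\qquad\Gamma_0=I.$$
The solution is invertible, and Itô's formula gives $\mathbb E\,\Gamma_t^\top\Gamma_t=e^{-(m-1)t}I$. Define
$$C_t=\Gamma_tC\Gamma_t^\top+H_t,\qquad H_t=\int_0^t(\Gamma_t\Gamma_s^{-1})(\Gamma_t\Gamma_s^{-1})^\top ds.$$
Because $\sum_{i,j}E_{ij}^2=I$, this Markov process satisfies the Stratonovich equation
$$dC_t=\sum_{i,j}(E_{ij}C_t+C_tE_{ji})\circ d(W_t)_{ij}+(I-nC_t)\,dt.$$
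Its generator is therefore $\mathcal L$. Also, $\mathbb E\operatorname{tr}C_t\le\operatorname{tr}C+v$.

Let $u$ be regular of width $n+k$, and put $u_t(C)=\mathbb Eu(C_t)$. For $b\in\mathbb R^{k\times n}$,
$$u_t(bb^\top)=\mathbb E\,U([\Gamma_tb,\ H_t^{1/2}]).$$
The argument of $U$ is affine in $b$, and the law of $(\Gamma_t,H_t)$ is invariant under orthogonal conjugation. Hence $u_t$ is regular of width $n$. The same formula gives
$$|u_t(C)-u_t(C')|\le c_u\,e^{-(m-1)t/2}\big(\sqrt{\operatorname{tr}C}+\sqrt{\operatorname{tr}C'}\big). \tag{12}$$

By the Markov property, Itô's formula and (8),
$$u_{t+h}(C)-u_t(C)=\int_0^h\mathbb E\,\mathcal Lu_t(C_s)\,ds.$$
Dominated convergence shows that the continuous function $t\mapsto\mu(u_t)-\mu^\circ(u_t)$ has right derivative $\mu(\mathcal Lu_t)-\mu^\circ(\mathcal Lu_t)$. By (11) the function is nondecreasing, and by (12) it tends to zero. Hence $\mu(u)\le\mu^\circ(u)$.

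*Step 5: Limits.* Suppose first that $f$ is Lipschitz. For convex symmetric $f$, the map $b\mapsto f(s(b))$ is convex (Lewis, 1995). Its convolutions with isotropic Gaussian kernels on $\mathbb R^{k\times(n+k)}$ define regular functions and converge to it uniformly. Thus
$$\mathbb E\sum_l\pi_lf(s(B_l))\le\mathbb Ef(s(G^+)).$$
Let $\theta\to\infty$, so that the weights concentrate on the maximizers. Then let the finite family increase to a dense subset of $\mathcal A$. By compactness and uniqueness of the maximizing column space, the selected noise maps converge to $B$ almost surely. Since $f\ge f(0)$, Fatou's lemma gives (4).

A general $f$ is the increasing limit of the convex, symmetric, Lipschitz functions $x\mapsto\inf_w\{f(w)+j\|x-w\|\}$. Monotone convergence completes the proof of Theorem A.1.

For PCR with $k<d$, we have $\ell_k>\ell_{k+1}$ almost surely, so the maximizing subspace is unique. To see that (4) is sharp, take $\Sigma=\operatorname{diag}(I_k,tI_{d-k})$ with $t\to0$ and apply Fatou's lemma. If $k=d$, then $B=G^+$. ∎

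### B.2 Proof of Lemma 3.1

Let $\phi(Z)=\frac12\sum_{i\le k}\log\ell_i$. Where $\ell_k>\ell_{k+1}$, this function is smooth and $\nabla_Z\phi=B^\top$. For a perturbation $\dot S$, write $\dot S_{ir}=h_i^\top\dot Sh_r$. First-order perturbation theory gives
$$\dot P=\sum_{i\le k<r}\frac{\dot S_{ir}}{\ell_i-\ell_r}(h_ih_r^\top+h_rh_i^\top), \tag{13}$$
$$\dot M=\sum_{i\le k<r}\frac{\dot S_{ir}}{\ell_i(\ell_i-\ell_r)}(h_ih_r^\top+h_rh_i^\top)-\sum_{i,i'\le k}\frac{\dot S_{ii'}}{\ell_i\ell_{i'}}h_ih_{i'}^\top. \tag{14}$$

*Step 1: Three integrations by parts.* Fix $j\ne a$. Write $x=z_j$, $y=z_a$, $p=b_j=\nabla_x\phi$ and $q=b_a=\nabla_y\phi$. With subscripts on $\phi$ denoting partial derivatives, put
$$T_1=(y\cdot p)\sum_\alpha\phi_{x_\alpha y_\alpha},\qquad T_2=\sum_{\alpha,\alpha'}p_\alpha y_{\alpha'}\phi_{y_\alpha x_{\alpha'}},\qquad T_3^{(j)}=\sum_{\alpha,\alpha'}q_\alpha y_{\alpha'}\phi_{x_\alpha x_{\alpha'}}.$$
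Integrate by parts with the field $(y\cdot p)p$ in $y$, and with the fields $(y\cdot p)q$ and $(p\cdot q)y$ in $x$. This gives
$$\begin{aligned}
\mathbb E(y\cdot p)^2&=\mathbb E\big[\|p\|^2+T_1+T_2\big],\\
\mathbb E(x\cdot q)(y\cdot p)&=\mathbb E\big[T_1+T_3^{(j)}\big],\\
\mathbb E(x\cdot y)(p\cdot q)&=\mathbb E\big[T_2+T_3^{(j)}\big].
\end{aligned}$$
Eliminating $T_1$ and $T_2$,
$$\mathbb E(y\cdot b_j)^2=\mathbb E\big[\|b_j\|^2+(z_j\cdot q)(y\cdot b_j)+(z_j\cdot y)(b_j\cdot q)-2T_3^{(j)}\big]. \tag{15}$$

The projector $ZB=\sum_jz_jb_j^\top$ is symmetric and fixes $q$. Consequently,
$$\sum_{j\ne a}(z_j\cdot q)(y\cdot b_j)=y\cdot q-(y\cdot q)^2,\qquad\sum_{j\ne a}(z_j\cdot y)(b_j\cdot q)=y\cdot q-\|y\|^2\|q\|^2.$$
Since $R_a=\mathbb E[(1-y\cdot q)^2+\sum_{j\ne a}(y\cdot b_j)^2]$, summing (15) yields
$$R_a=1+\mathbb EV_a-\mathbb E\|y\|^2\|q\|^2-2\sum_{j\ne a}\mathbb ET_3^{(j)}. \tag{16}$$

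*Step 2: The remaining term.* The quantity $T_3^{(j)}$ is the derivative of $y\cdot p=\sqrt{\lambda_j/\lambda_a}\,P_{ja}$ when $x$ moves in direction $q$. As $X^\top q=\sqrt{\lambda_a}Pe_a$, this motion has $\dot S_{ir}=\sqrt{\lambda_j\lambda_a}\,h_{ia}h_{rj}$ for $i\le k<r$. Set $\mu_r=h_{ra}h_{rj}$. By (13),
$$T_3^{(j)}=\lambda_j\sum_{i\le k<r}\frac{h_{ia}^2h_{rj}^2+\mu_i\mu_r}{\ell_i-\ell_r}. \tag{17}$$

Next move $y$ in direction $y$. This motion has $\dot S_{rr'}=(\ell_r+\ell_{r'})h_{ra}h_{r'a}$. We have $\|p\|^2=\lambda_jM_{jj}$, and $\sum_r\mu_r=0$ because $j\ne a$. Thus (14) gives
$$y\cdot\nabla_y\|p\|^2=2\lambda_j\sum_{i\le k<r}\mu_i\mu_r\Big(\frac{\ell_i+\ell_r}{\ell_i(\ell_i-\ell_r)}+\frac1{\ell_i}\Big)=4\lambda_j\sum_{i\le k<r}\frac{\mu_i\mu_r}{\ell_i-\ell_r}. \tag{18}$$
A final integration by parts gives $\mathbb E[y\cdot\nabla_yV_a]=\mathbb E[(\|y\|^2-n)V_a]$. Substituting (17) and (18) into (16) proves the lemma. ∎

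### B.3 Proof of Lemma 3.2

We show that deleting column $a$ changes the noise map by a matrix of rank $O(\log^2n)$, up to a negligible error. The argument uses a rational approximation of a step function in the manner of Newman (1964). It also uses the fact that rational functions turn rank-one updates into low-rank updates (Bernstein and Van Loan, 2000).

*Step 1: Eigenvalues near the cutoff.* Let $\gamma_r=h_r^\top\Sigma h_r$, so that $V=\sum_{i\le k}\gamma_i/\ell_i$. For $0\le l<n$, define
$$J_l=\sum_{i\le l<r\le d}\frac{\gamma_r+\gamma_i\ell_r/\ell_i}{\ell_i-\ell_r}.$$
We claim that
$$\mathbb EJ_l\le l. \tag{19}$$
The sum is empty if $l=0$ or $l\ge d$. For the other values we give the computation with $l=k$; it uses only $1\le k<\min(n,d)$.

When an entry of $z_j$ moves at unit speed, the second derivative of $\phi$ is $\lambda_jM_{jj}+\frac12\langle\dot S,\dot M\rangle$. Summed over all entries of $Z$, the quantity $\dot S_{rr'}^2$ equals $\ell_r\gamma_{r'}+\ell_{r'}\gamma_r$ for $r\ne r'$, and $4\ell_r\gamma_r$ for $r=r'$. By (14), the Laplacian of $\phi$ is therefore
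$$nV-(k+1)V+J_k.$$
Also, $\langle Z,\nabla\phi\rangle=\operatorname{tr}(BZ)=k$. Integration by parts gives $k=(n-k-1)\mathbb EV+\mathbb EJ_k$, which proves (19).

*Step 2: A rational cutoff.* Let $X'$ be $X$ without column $a$. Let $\Sigma'$ be its covariance and $B'$ its PCR noise map with $k$ components. Put $K=XX^\top$ and $K'=X'X'^\top$, so that $K=K'+\lambda_az_az_a^\top$. Let $\nu>0$ be the $k$th largest eigenvalue of $K'$. By interlacing, $\ell_{k+1}\le\nu\le\ell_k$.

Set $N=\lceil3\log_2n\rceil$ and $D=1+N(N+1)$. For $\ell\ge0$, define
$$x=\frac{\ell-\nu}{\ell+\nu},\qquad\psi(x)=(1+x)\prod_{j=0}^N(2^{-j}+x)^N,\qquad\chi(\ell)=\frac{\psi(x)^2}{\psi(x)^2+\psi(-x)^2}.$$
For $0<x\le1$, every ratio $|2^{-j}-x|/(2^{-j}+x)$ is at most one. If $x\ge2^{-N}$, at least one ratio is at most $1/3$. Treating $x<2^{-N}$ and $x\ge2^{-N}$ separately gives
$$\frac{\psi(-x)^2}{\psi(x)^2}\le\frac{1-x}{1+x}\cdot\frac{2^{-N}}x.$$
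It follows that $0\le\chi\le1$ and
$$1-\chi(\ell)\le\frac{2^{1-N}\nu}{\ell-\nu}\quad(\ell>\nu),\qquad\chi(\ell)\le\frac{2^{1-N}\ell}{\nu-\ell}\quad(\ell<\nu). \tag{20}$$

The function $g(\ell)=\chi(\ell)/\ell$ equals $g_1(\ell)/g_2(\ell)$ for polynomials of degree at most $2D$, with $g_2>0$ on $[0,\infty)$. If $w$ is orthogonal to $z_a,K'z_a,\dots,(K')^{2D-1}z_a$, then $K^jw=(K')^jw$ for $j\le2D$. Every such $w$ is therefore in the kernel of
$$g_2(K)\big(g(K)-g(K')\big)g_2(K')=g_1(K)g_2(K')-g_2(K)g_1(K').$$
Hence $g(K)-g(K')$ has rank at most $2D$.

*Step 3: The approximation error.* Put $\Lambda=\Sigma'^{1/2}X'^\top$, and let $B_{-a}$ be $B$ without row $a$. For $\ell_r>0$, let $u_r=Xh_r/\sqrt{\ell_r}$. These vectors are orthonormal, and
$$B_{-a}-\Lambda g(K)=\sum_{r:\,\ell_r>0}\frac{\mathbf 1_{r\le k}-\chi(\ell_r)}{\ell_r}\,\Lambda u_ru_r^\top,\qquad\|\Lambda u_r\|^2\le\ell_r\gamma_r.$$
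The terms $r=k,k+1$ have total rank at most two. By (20) and $\ell_{k+1}\le\nu\le\ell_k$, the sum of the other terms has squared Frobenius norm at most
$$2^{1-N}\Big(\sum_{i<k}\frac{\gamma_i\ell_k/\ell_i}{\ell_i-\ell_k}+\sum_{r>k+1}\frac{\gamma_r}{\ell_{k+1}-\ell_r}\Big)\le2^{1-N}(J_{k-1}+J_{k+1}).$$
By (19), its expectation is at most $4k2^{-N}$.

The same argument applies to $B'-\Lambda g(K')$, since $\nu$ also lies between the $(k+1)$th and $k$th eigenvalues of $K'$. Together with Step 2, this gives
$$B_{-a}-B'=L+F,\qquad\operatorname{rank}L\le2D+4,\qquad\mathbb E\|F\|_F^2\le16k/n^3.$$

*Step 4: The covariance.* Put $V'=\|B'\|_F^2$ and $T=\max(\|B\|,\|B'\|)$. Split $\mathbb R^n$ into the row space of $L$ and its orthogonal complement. On the first space, each of $B_{-a}$ and $B'$ has squared Frobenius norm at most $(2D+4)T^2$. On the second, they differ by $F$. Both have rank at most $k$, so
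$$|V_a-V'|\le(2D+4)T^2+2\sqrt k\,T\|F\|_F.$$
Corollary 2.2 gives $\|T\|_{L^4}\le c\sqrt n/m$. The variable $\zeta=\|z_a\|^2-n$ is centered, is independent of $V'$, and satisfies $\|\zeta\|_{L^4}\le c\sqrt n$. Hölder's inequality now yields
$$|\operatorname{Cov}(\|z_a\|^2,V_a)|=|\mathbb E\,\zeta(V_a-V')|\le c\,\frac{Dn^{3/2}}{m^2}+c\,\frac{\sqrt n}{m}.$$
Since $D\le c\log^2n$ and $m\le n$, the lemma follows. ∎

### B.4 Proof of Lemma 3.3

Put $\kappa=\lambda_{k+1}$, $Q=I-P$ and
$$\Delta=\big\|(\Sigma+\kappa I)^{-1/2}(S/n-\Sigma)(\Sigma+\kappa I)^{-1/2}\big\|.$$
We use the following bound of Koltchinskii and Lounici (2017). If a Gaussian covariance has norm at most one and trace at most $n\rho$, then the operator-norm error of its sample covariance has $L^p$ norm at most $c_p(\sqrt\rho+\rho)$. Applied to $\Sigma(\Sigma+\kappa I)^{-1}$, it gives $\|\Delta\|_{L^{18}}\le c(\sqrt\rho+\rho)$.

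Let $X_2$ consist of the last $d-k$ columns of $X$. Then
$$\ell_{k+1}\le\|X_2\|^2\le n\kappa(1+2\Delta).$$
Split a unit vector $w\in\operatorname{range}(Q)$ as $(w^{(1)},w^{(2)})$, with $w^{(1)}\in\mathbb R^k$, and let $\Sigma_1$ be the leading $k\times k$ block of $\Sigma$. We have $Xw=G\Sigma_1^{1/2}w^{(1)}+X_2w^{(2)}$ and $\|Xw\|\le\|X_2\|$. Hence $\|\Sigma_1^{1/2}w^{(1)}\|\le2\|G^+\|\|X_2\|$, and
$$\|\Sigma^{1/2}Q\|^2\le\omega:=\kappa(1+4n\|G^+\|^2)(1+2\Delta).$$
In particular, $\|Qe_a\|^2\le\omega/\lambda_a$.

For a second bound, use $(\lambda_aI-S/n)Qe_a=Q(\Sigma-S/n)e_a$. The left-hand side has norm at least $(\lambda_a-\kappa-2\kappa\Delta)\|Qe_a\|$. The right-hand side has norm at most $\Delta\sqrt{(\omega+\kappa)(\lambda_a+\kappa)}$. Since $\kappa\le\min(\omega,\lambda_a)$,
$$(\lambda_a-\kappa)\|Qe_a\|\le4\Delta\sqrt{\omega\lambda_a}.$$

Now $R_a\le\mathbb E[\omega\|Qe_a\|^2]/\lambda_a$ and $(1+2\Delta)\min(1,4\Delta)\le6\Delta$. The two bounds on $\|Qe_a\|$ give
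$$R_a\le\frac{\mathbb E[\omega^2\min(1,16\Delta^2)]}{(\lambda_a-\kappa)^2}\le\frac{36\kappa^2\,\mathbb E[(1+4n\|G^+\|^2)^2\Delta^2]}{(\lambda_a-\kappa)^2}.$$
As $m\ge4$, (3) bounds the $L^{9/2}$ norm of $\|G^+\|$ by $c\sqrt n/m$. Hölder's inequality with exponents $9/8$ and $9$ finishes the proof. ∎

## C Validity of the integrations by parts

Suppose that a vector field $\xi$ on $\mathbb R^{n\times d}$ is $C^1$ outside a closed semialgebraic set of codimension at least two. Suppose also that $(1+\|Z\|_F)\|\xi\|_F$ and the first derivatives of $\xi$ are Gaussian integrable. Almost every line parallel to a given coordinate axis misses the exceptional set. One-dimensional integration by parts and Fubini's theorem then give $\mathbb E\langle Z,\xi\rangle=\mathbb E\operatorname{div}\xi$.

In Appendix B.1, the exceptional set is where some $G_l$ loses rank, and it has codimension $m+1$. The field is bounded. Its derivatives are bounded by a constant multiple of $1+\sum_l\|G_l^+\|^2$, which is integrable because $m\ge2$.

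In Appendices B.2 and B.3, we have $k<N_0:=\min(n,d)$. The exceptional set $\{\ell_k=\ell_{k+1}\}$ has codimension at least two. Up to constants depending on $n,d,\Sigma$, the gradient of $\phi$ is bounded by $\ell_k^{-1/2}$, and by (14) its Hessian is bounded by $(\ell_k-\ell_{k+1})^{-1}$. All quantities that must be integrable are thus bounded by a polynomial in $\ell_1$ times
$$\ell_k^{-1/2}(\ell_k-\ell_{k+1})^{-1}.$$

The density of $X$ is at most a constant multiple of an isotropic Gaussian density with variance $\lambda_1$. Under the latter, the ordered nonzero eigenvalues have density proportional to
$$\prod_{r\le N_0}\ell_r^{(|n-d|-1)/2}e^{-\ell_r/(2\lambda_1)}\prod_{i<r\le N_0}(\ell_i-\ell_r).$$
One factor cancels $(\ell_k-\ell_{k+1})^{-1}$. Bound each remaining difference $\ell_i-\ell_r$ by $\ell_i$, and integrate $\ell_{k+1},\dots,\ell_{N_0}$ over $[0,\ell_k]$. The resulting power of $\ell_k$ is
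$$\tfrac12(n-k+1)(d-k+1)-\tfrac52\ \ge\ -\tfrac12,$$
which is integrable at zero. The exponential factors give integrability at infinity. ∎
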